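\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hB}{\widehat{\B}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\ns}[1]{\|#1\|_{\Sigma}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
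\allowdisplaybreaks

\title{Optimal model averaging for tensor regression\\ without quasi-true parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CANDECOMP/PARAFAC (CP) tensor regression needs a rank, and model averaging avoids committing to one. Bu, Liang, Zhang and Zou proved that cross-validation weights are asymptotically optimal when the dimensions are fixed, every candidate estimator converges at the root-$n$ rate to a quasi-true parameter, and the minimal loss grows faster than $n^{1/2}$. However, a best low-rank approximation need not exist and need not be unique. In this article, we remove the convergence assumption for the same estimator, and we let the dimensions, the ranks and the number of candidates diverge. In the simplest case, the weights are optimal once the number of folds and the minimal loss are both of larger order than the number $d$ of CP parameters. We prove that $O(d)$ folds do not suffice. When the convergence assumption does hold in fixed dimensions, we show that the minimal loss only has to diverge.
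\end{abstract}

\section{Introduction}\label{sec1}

Images and many other covariates are recorded as multiway arrays, or tensors, with far more entries than there are observations. CP tensor regression \citep{zhou2013} makes such data manageable by writing the coefficient array as a sum of a few outer products. A rank-$r$ model for a $p_1\times\dots\times p_D$ array then has $r(p_1+\dots+p_D)$ parameters. Since the appropriate rank is unknown, \citet{bu2025} propose tensor regression model averaging (TRMA). It fits several ranks, chooses weights by $J$-fold cross-validation (CV), and applies the weights to the full-sample fits.

The main theorem of \citet{bu2025} says that the Kullback--Leibler (KL) loss of TRMA is asymptotically that of the best weights. It takes the dimensions, the number of candidates and $J$ to be fixed, and it has two substantive assumptions. Their Condition 1 asks that the factors of each fit converge at rate $n^{-1/2}$ to those of a quasi-true parameter. Their Condition 6 asks that the minimal loss $\xi_n$ at these limits be of larger order than $n^{1/2}$. The first assumption is hard to justify, because the low-rank tensors form a set that is neither convex nor, in general, closed. Tensors with no best rank-two approximation fill a set of positive volume \citep{desilva2008}. Other tensors have many equally good approximations, among which the noise chooses.

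Optimal weighting goes back to \citet{hansen2007} and \citet{hansen2012}, and the work closest to ours is of three kinds. For least squares and other affine candidates, sharp results are obtained from the explicit form of the fits \citep{peng2023,peng2026}. For arbitrary candidates, there are oracle inequalities whose benchmark is built from the training-sample fits \citep{vaart2006}, and the recent bounds of \citet{cui2026} use a benchmark of the same type. These do not cover refitting. For nonlinear candidates that are refitted, the available theorems rest on convergence to quasi-true values \citep{zhang2023,yu2025,wan2025,dong2026}. Among them, \citet{wan2025} allow high dimensions and verify the convergence for convex losses. For candidates with $d$ active parameters, they need a minimal total loss of larger order than $(nd)^{1/2}$, apart from a logarithm.

This article proves the optimality of TRMA with no assumption that the candidates converge. Let $d$ be the number of parameters of the largest candidate and $L_n$ the smallest loss over all weights. Suppose, for this summary, that the natural parameters and the number of candidates are bounded, and that the errors of the candidates do not almost cancel. Theorem~\ref{thm1} then gives
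\[
\frac{\KL(\widehat\w)}{L_n}=1+O_p\Big(\sqrt{d/J}+\sqrt{d/L_n}\Big)
\]
whenever both terms vanish. It needs no identifiability, no spectral gap and no bound on the condition number of the design. Theorem~\ref{thm3} shows that the requirement $J/d\to\infty$ cannot be weakened. Theorem~\ref{thm4} returns to the setting of \citet{bu2025} and replaces $\xi_n/n^{1/2}\to\infty$ by $\xi_n\to\infty$.

The main tool is an inequality showing that a nonconvex likelihood falls off quadratically around its global maximum, whether or not its expectation does. Its closest predecessor is due to \citet{caponnetto2006}. They show, for a fixed Donsker class, that the set of near-maximizers shrinks and that changing $o(n^{1/2})$ observations has a vanishing effect. Our inequality holds in finite samples, has explicit dependence on $d$, and allows the deletion of $o(n/d)$ observations.

Section~\ref{sec2} sets out the model and the estimator. Section~\ref{sec3} contains the results, and Section~\ref{sec4} discusses their limits. All proofs are in the Appendix.

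\section{Model setup and estimation}\label{sec2}
\subsection{Notation and preliminaries}

Tensors belong to $\bbR^{p_1\times\dots\times p_D}$, with the entrywise inner product $\langle\cdot,\cdot\rangle$. We write $\circ$ for the outer product, $\rank(\cdot)$ for the CP rank and $\|\cdot\|$ for the Euclidean norm. The order $D$ and the exponential family are fixed. Everything else may change with $n$, including the true coefficient and the law of the covariate. Numbered conditions of \citet{bu2025} refer to the arXiv version of that paper.

\subsection{The CP tensor regression model}

The observations $(y_i,\X_i)$, $i=1,\dots,n$, are independent and identically distributed. Given $\X_i$, the response has density
\[
\exp\big[\{y_i\theta_{0i}-b(\theta_{0i})\}/\phi+c(y_i,\phi)\big],\qquad \theta_{0i}=\langle\B_0,\X_i\rangle .
\]
The rank of $\B_0$ is arbitrary. Put $\mu_i=b'(\theta_{0i})$ and $\epsilon_i=y_i-\mu_i$. We assume finite second moments and use the seminorm $\ns{\A}=(\Exp\langle\A,\X_1\rangle^2)^{1/2}$.

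Let $\mathbb B$ be a parameter space, possibly the whole space. There are $S\ge2$ candidate ranks $1\le r_1<\dots<r_S$, and we set
\[
\mathbb M_s=\{\B\in\mathbb B:\rank(\B)\le r_s\},\qquad d=r_S(p_1+\dots+p_D),\qquad \bar d=S^3d .
\]
A maximum likelihood estimator over $\mathbb M_s$ may not exist. We therefore allow any measurable rule that ignores the order of the observations and returns a point of $\mathbb M_s$ whose log-likelihood is within $1/n$ of the supremum. Its output on the full sample is $\hB_{(s)}$.

\subsection{Model averaging estimation}

The procedure is that of \citet{bu2025}. Split the indices into $J$ consecutive folds $G_1,\dots,G_J$ of size $n_0=n/J$, where $2\le J\le n$. Let $\hB^{[-j]}_{(s)}$ be the fit that omits $G_j$, and put
\[
\widehat\theta_{si}=\langle\hB_{(s)},\X_i\rangle,\qquad
\widetilde\theta_{si}=\langle\hB^{[-j]}_{(s)},\X_i\rangle\quad(i\in G_j).
\]
Let $\calW$ be the unit simplex in $\bbR^S$. For any quantities indexed by $s$, the argument $\w$ denotes their weighted average, as in $\widehat\theta_i(\w)=\sum_sw_s\widehat\theta_{si}$. The loss and the criterion are
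\begin{align*}
\KL(\w)&=\frac2\phi\sum_{i=1}^n\big[b\{\widehat\theta_i(\w)\}-b(\theta_{0i})-\mu_i\{\widehat\theta_i(\w)-\theta_{0i}\}\big],\\
\CV_J(\w)&=\frac2\phi\sum_{i=1}^n\big[b\{\widetilde\theta_i(\w)\}-y_i\widetilde\theta_i(\w)\big].
\end{align*}
The TRMA estimator is $\sum_s\widehat w_s\hB_{(s)}$, where $\widehat\w$ minimizes $\CV_J$ over $\calW$.

\section{Asymptotic theory}\label{sec3}
\subsection{Asymptotic optimality}

We need three conditions. The positive constants $c_1,\dots,c_5$ do not depend on $n$.

\begin{condition}\label{con1}
$\Exp\exp(\langle\A,\X_1\rangle^2/c_1^2)\le2$ whenever $\ns{\A}\le1$.
\end{condition}

\begin{remark}
This holds for centered Gaussian covariates with any covariance matrix, singular or not. It also holds for bounded covariates whose second moment matrix has eigenvalues bounded away from zero, as in Conditions 3 and 4 of \citet{bu2025}. The number of entries $\prod_lp_l$ may exceed $n$.
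\end{remark}

\begin{condition}\label{con2}
(i) There is a fixed interval $\Theta$ that almost surely contains $\langle\B,\X_1\rangle$ for all $\B\in\mathbb B\cup\{\B_0\}$, and $c_2\le b''\le c_3$ on $\Theta$. (ii) $\Exp(\epsilon_1^4\mid\X_1)\le c_4$. (iii) $\inf_{\B\in\mathbb M_1}\ns{\B-\B_0}\le c_5$.
\end{condition}

\begin{remark}
With $\Theta$ bounded, this plays the role of Condition 5 of \citet{bu2025} and covers normal, binary and Poisson responses. For normal responses we may also take $\Theta=\bbR$ and leave the fits unconstrained. We put $\lambda_n=1$ if $\Theta$ is bounded and $\lambda_n=\log n$ otherwise.
\end{remark}

Let $\KL_s$ be the loss of the $s$th candidate alone, and define
\[
L_n=\inf_{\w\in\calW}\KL(\w),\qquad
\kappa_n=\sup_{\w\in\calW}\frac{(\sum_sw_s\KL_s^{1/2})^2}{\KL(\w)},\qquad
\delta_n=\kappa_n\bar d\Big(\frac1J+\frac{\lambda_n}{L_n}\Big),
\]
with $\delta_n=\infty$ if $L_n=0$.

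\begin{condition}\label{con3}
$\delta_n\to0$ in probability.
\end{condition}

\begin{remark}
The index $\kappa_n$ measures how far the errors of the candidates can cancel. We always have $1\le\kappa_n\le\max_s\KL_s/L_n$. If the error vectors $(\widehat\theta_{si}-\theta_{0i})_{i\le n}$ have nonnegative inner products, then $\kappa_n\le Sc_3/c_2$, however unequal the candidates are. With $S$, $\kappa_n$ and $\Theta$ bounded, Condition~\ref{con3} says that $J/d\to\infty$ and $L_n/d\to\infty$.
\end{remark}

\begin{theorem}\label{thm1}
Under Conditions~\ref{con1}--\ref{con3},
\[
\frac{\KL(\widehat\w)}{\inf_{\w\in\calW}\KL(\w)}=1+O_p(\delta_n^{1/2}).
\]
In particular, the ratio tends to one in probability.
\end{theorem}

Theorem~\ref{thm1} compares TRMA with the best average of the fits that were actually obtained, although these fits need not settle near any nonrandom tensor. It holds along arbitrary sequences of models, so it covers exact and approximate ties between low-rank approximations. In the following two cases $\kappa_n$ does not have to be examined.

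\begin{corollary}\label{cor1}
Let Conditions~\ref{con1} and \ref{con2} hold, with $\Theta$ bounded and $S$ and $d$ fixed. Then $\KL(\widehat\w)/L_n\to1$ in probability if either (i) $n/L_n^2=o_p(1)$ and $J\ge n^{1/2}$, or (ii) $n/L_n=O_p(1)$ and $J\to\infty$.
\end{corollary}

Part (i) keeps Condition 6 of \citet{bu2025}, with $L_n$ in place of $\xi_n$, and deletes their Conditions 1 and 2. It includes leave-one-out CV.

\begin{corollary}\label{cor2}
Let the responses be normal, let $\mathbb B$ be the whole space, and let Condition~\ref{con1} hold. Suppose that $\ns{\B_0}$ is bounded and that $\inf_{\rank(\B)\le r_S}\ns{\B-\B_0}$ is bounded away from zero. If $a_n=\bar d\,(J^{-1}+n^{-1}\log n)\to0$, then $\KL(\widehat\w)/L_n=1+O_p(a_n^{1/2})$.
\end{corollary}

Thus, for CP least squares with enough folds, no structure is required of $\B_0$ beyond misspecification.

\subsection{Stability of the candidate estimators}

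The weights are computed from the training-sample fits and applied to the full-sample fits, so the two sets of fits must be close. We prove this rather than assume it. Let
\[
\zeta_s=n\inf_{\B\in\mathbb M_s}\ns{\B-\B_0}^2+\bar d .
\]

\begin{theorem}\label{thm2}
If Conditions~\ref{con1} and \ref{con2} hold and $\bar d=o(n)$, then
\[
\max_{1\le s\le S}\ \frac{n}{\zeta_s}\cdot\frac1J\sum_{j=1}^J\ns{\hB^{[-j]}_{(s)}-\hB_{(s)}}^2=O_p(\bar d/J).
\]
\end{theorem}

For a misspecified candidate, $\zeta_s/n$ is the scale of the squared error. Theorem~\ref{thm2} says that deleting a fold moves the fit by a negligible part of that error once $J/\bar d\to\infty$.

\subsection{The number of folds}

We next show that this many folds are needed. The example is ordinary CP least squares with ranks one and two, so that $d=6p$.

\begin{theorem}\label{thm3}
There is an integer $p_0$ with the following property. For each $A>0$ there is $c>0$ such that, for all $p\ge p_0$ and $2\le J\le Ap$, some sequence of models satisfies (i)--(iii) as $n\to\infty$ through multiples of $J$.
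\begin{itemize}
\item[(i)] The responses are normal, the covariates are Gaussian $p\times p\times p$ tensors, $\mathbb B$ is the whole space, and the candidate ranks are $1$ and $2$. Conditions~\ref{con1} and \ref{con2} hold with absolute constants.
\item[(ii)] $\Pr(\kappa_n\le2,\ L_n\ge n^{3/4}/3)\to1$.
\item[(iii)] $\liminf_n\Pr\{\KL(\widehat\w)/L_n\ge1+c\}\ge c$.
\end{itemize}
\end{theorem}

The only part of Condition~\ref{con3} that fails here is $d/J\to0$. Since $c$ does not depend on $p$ or $J$, a diagonal argument gives the same failure with $d\to\infty$ and any $J=O(d)$. The familiar choices $J=5$ and $J=10$ therefore need a further assumption. When the fits do converge, the assumption on the loss can be relaxed.

\begin{theorem}\label{thm4}
Let $J$ and $S$ be bounded.
\begin{itemize}
\item[(i)] Suppose that Conditions~\ref{con1} and \ref{con2} hold, $d=o(n)$, and $\max_{s,j}\ns{\hB^{[-j]}_{(s)}-\hB_{(s)}}^2=O_p(d/n)$. If $d/L_n=o_p(1)$, then $\KL(\widehat\w)/L_n=1+O_p\{(d/L_n)^{1/2}\}$.
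\item[(ii)] Suppose instead that the dimensions are fixed and the covariates are nonrandom and bounded. Let the full-sample and training-sample fits, however computed, be within $O_p(n^{-1/2})$ of nonrandom tensors $\B^*_{(s)}$. Let $c_2\le b''\le c_3$ on an interval containing the true, limiting and fitted natural parameters, the last with probability tending to one. Define $\xi_n$ like $L_n$, with $\B^*_{(s)}$ in place of $\hB_{(s)}$. If $\xi_n\to\infty$, then $L_n/\xi_n\to1$ in probability and $\KL(\widehat\w)/L_n=1+O_p(\xi_n^{-1/2})$.
\end{itemize}
\end{theorem}

Part (ii) is the setting of \citet{bu2025}, with their Condition 1 understood to apply to each training sample. It contains their Theorem 1, weakens $\xi_n/n^{1/2}\to\infty$ to $\xi_n\to\infty$, and adds a rate.

\section{Discussion}\label{sec4}

We have shown that the optimality of TRMA does not depend on the existence of quasi-true parameters. With many folds, the randomness of the data keeps the training-sample fits close to the full-sample fit. The number of folds needed in the worst case is of larger order than the number of parameters.

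Several questions remain. First, Theorem~\ref{thm1} concerns nearly global maximizers, which block relaxation is not guaranteed to find. Second, we prove sharpness only for the relation between $J$ and $d$, by an example whose covariates are very badly conditioned. Fewer folds may suffice for special designs, and we do not claim that the dependence on $S$, $\kappa_n$ or $\lambda_n$ is the best possible. Finally, our positive results need $L_n/d\to\infty$, which excludes correct candidates. In that range, for bounded $S$, inequality \eqref{eq:basic} with $\bu_s=0$ shows that weights fitted without CV are optimal too. The failure in Theorem~\ref{thm3} is thus caused by carrying weights from one set of fits to another.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Preliminary bounds}

The letters $c$ and $C$ denote positive constants that may depend on $c_1,\dots,c_5$, $\phi$, $\Theta$ and $D$. Write $[n]=\{1,\dots,n\}$ and $\bt_I(\A)=(\langle\A,\X_i\rangle)_{i\in I}$. The subscript $I$ is dropped when $I=[n]$, and bold letters denote vectors indexed by $i$. Put
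\[
k_i(t)=b(t)-b(\theta_{0i})-\mu_i(t-\theta_{0i}),\qquad K(\bt)=\frac2\phi\sum_ik_i(\theta_i),
\]
so that $\KL(\w)=K\{\widehat\bt(\w)\}$. For $t,t'\in\Theta$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\begin{gathered}
c_2(t-\theta_{0i})^2\le2k_i(t)\le c_3(t-\theta_{0i})^2,\\
|k_i(t')-k_i(t)|\le c_3\big(|t-\theta_{0i}|\,|t'-t|+|t'-t|^2\big).
\end{gathered}
\end{equation}
Let $\bu_s=\widehat\bt_s-\widetilde\bt_s$ and $R_0=2\phi^{-1}\sum_i\{b(\theta_{0i})-y_i\theta_{0i}\}$. Then
\begin{equation}\label{eq:cv}
\CV_J(\w)=R_0+K\{\widetilde\bt(\w)\}-\frac2\phi\be\tp\{\widehat\bt(\w)-\bt_0\}+\frac2\phi\be\tp\bu(\w).
\end{equation}
Finally, let
\[
f_i(\B)=\epsilon_i\langle\B-\B_0,\X_i\rangle-k_i(\langle\B,\X_i\rangle),\qquad Q_I=\sum_{i\in I}f_i,\qquad F(\B)=\Exp f_1(\B).
\]
A fit based on $I$ maximizes $Q_I$ over $\mathbb M_s$ to within $\tau=\phi/n$.

\begin{lemma}\label{lem1}
Let Conditions~\ref{con1} and \ref{con2} hold. Put $\mathbb C_r=\{\B+t\B_0:\rank(\B)\le r,\ t\in\bbR\}$ and $q=r\sum_lp_l$, and let $|I|=N\ge q$. Then
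\begin{align}
\Exp\sup\big|\,\|\bt_I(\A)\|-\sqrt N\,\big|&\le C\sqrt q,\label{eq:e1}\\
\Exp\sup|\be_I\tp\bt_I(\A)|&\le C\sqrt{Nq},\label{eq:e2}\\
\Exp\sup|Q_I(\B)-NF(\B)|&\le C(\rho+\rho^2)\sqrt{Nq}.\label{eq:e3}
\end{align}
The first two suprema are over $\A\in\mathbb C_r$ with $\ns{\A}=1$. The third is over $\B\in\mathbb B$ with $\rank(\B)\le r$ and $\ns{\B-\B_0}\le\rho$.
\end{lemma}

\begin{proof}
After factoring out its null space, $\ns{\cdot}$ is a Euclidean norm. Consider the open half-spaces through the origin with normal vector in $\mathbb C_r$. Membership is decided by the sign of a polynomial of degree at most $D$ in $q+1$ parameters. This class therefore has VC dimension at most $Cq$ \citep{goldberg1995}. Hence its $L_2$ covering numbers are at most $(2/t)^{Cq}$, $0<t<1$, under any probability measure \citep[Theorem 8.3.18]{vershynin2018}. Under the standard Gaussian measure, the squared $L_2$ distance between two half-spaces is the angle between their normals divided by $\pi$. So the unit sphere of $\mathbb C_r$, and also its unit ball, has $t$-nets of size $(C/t)^{Cq}$.

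By Dudley's entropy bound, the Gaussian width of this sphere is at most $C\sqrt q$. The matrix deviation inequality bounds the left side of \eqref{eq:e1} by a constant times that width \citep[Theorem 9.1.1]{vershynin2018}.

Next, $\Pr(|\epsilon_i|>t\mid\X_i)\le c_4t^{-4}$. A quantile coupling gives independent variables $\chi_i\ge|\epsilon_i|$, independent of the covariates, with $\Exp\chi_i^2\le C$. By symmetrization and the contraction principle, the left side of \eqref{eq:e2} is at most $2\Exp\sup|\sum_{i\in I}\sigma_i\chi_i\langle\A,\X_i\rangle|$, where the $\sigma_i$ are random signs. Given the $\chi_i$, this process has sub-Gaussian increments of scale $C(\sum_i\chi_i^2)^{1/2}\ns{\A-\A'}$. Dudley's bound gives \eqref{eq:e2}.

By \eqref{eq:taylor}, $k_i(\langle\B,\X_i\rangle)-k_i(\langle\B',\X_i\rangle)$ has sub-exponential norm at most $C\rho\ns{\B-\B'}$ on the third index set with $\B_0$ added. Bernstein's inequality and chaining for mixed tails \citep[Theorem 3.5]{dirksen2015} bound the expected supremum of the centered sum of the $k_i$ by $C\rho^2(\sqrt{Nq}+q)$. Together with \eqref{eq:e2}, this proves \eqref{eq:e3}.
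\end{proof}

Until the end of Section~\ref{app:main}, we assume Conditions~\ref{con1} and \ref{con2} and $\bar d=o(n)$. The last assumption follows from Condition~\ref{con3}, because $\kappa_n\ge1$ and $J\le n$. Fix $\alpha\in(0,1)$ and let $n$ be large. Constants may now also depend on $\alpha$.

\begin{lemma}\label{lem2}
There is $C_0\ge1$ such that the following hold with probability at least $1-\alpha$. For all $\A\in\mathbb C_{Sr_S}$,
\begin{equation}\label{eq:rip}
\tfrac12\sqrt n\,\ns{\A}\le\|\bt(\A)\|\le2\sqrt n\,\ns{\A},\qquad|\be\tp\bt(\A)|\le C\sqrt{n\bar d}\,\ns{\A}.
\end{equation}
For all $s$ and $j$, both $\hB_{(s)}$ and $\hB^{[-j]}_{(s)}$ lie in
\[
\mathbb F_s=\{\B\in\mathbb M_s:\ns{\B-\B_0}\le\rho_s\},\qquad\rho_s=C_0\sqrt{\zeta_s/n}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem1} and Markov's inequality give \eqref{eq:rip}. They also give the corresponding lower bound on $\|\bt_I(\A)\|$ when $I$ consists of the first or the last $\lfloor n/4\rfloor$ indices. Every training sample contains one of these two sets.

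The supremum in \eqref{eq:e2}, for $I=[N]$, is a submartingale in $N$. A sum over a training sample is a signed combination of three partial sums. By Doob's inequality, the second bound in \eqref{eq:rip} therefore holds for all training samples at once, with the required probability. On these events, \eqref{eq:taylor} gives
\[
-C\sqrt{n\bar d}\,t-Cnt^2\le Q_I(\B)\le C\sqrt{n\bar d}\,t-cnt^2,\qquad t=\ns{\B-\B_0},
\]
for $\B\in\mathbb M_s$, where $I$ is the full sample or a training sample. Some point of $\mathbb M_s$ has $nt^2\le\zeta_s$, so each fit has $Q_I\ge-C\zeta_s$. The upper bound then forces $nt^2\le C\zeta_s$ at that fit.
\end{proof}

We have $\rho_s\le C$ by Condition~\ref{con2}(iii). By Lemma~\ref{lem1}, we can choose $\eta_s=C\rho_s\sqrt{d/n}\ge\max(\tau,\rho_s/\sqrt n)$ so that, whenever $|I|\ge n/2$,
\begin{equation}\label{eq:eta}
\Exp\sup_{\B\in\mathbb F_s}\Big|\frac{Q_I(\B)}{|I|}-F(\B)\Big|\le\eta_s,\qquad
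\Exp\sup_{\B\in\mathbb F_s}\frac{|\be_I\tp\bt_I(\B-\B_0)|}{|I|}\le\eta_s .
\end{equation}
We will use that
\begin{equation}\label{eq:scales}
Sn\eta_s\le C\sqrt{\bar d\zeta_s},\qquad S^3nn_0\eta_s^2\le C\bar d\zeta_s/J .
\end{equation}

\subsection{Two lemmas on likelihood maximizers}

Fix $s$ and drop it from the notation. Let $V_I=\sup_{\mathbb F}Q_I$. Let $\B_I$ be the output of the fitting rule on the sample $I$ if that output lies in $\mathbb F$. Otherwise, let $\B_I$ be the first point of a fixed countable dense subset of $\mathbb F$ at which $Q_I\ge V_I-\tau$. In both cases $\B_I$ is a symmetric function of the observations in $I$, and $Q_I(\B_I)\ge V_I-\tau$. On the event of Lemma~\ref{lem2}, these versions coincide with the fits used by TRMA.

The first lemma is the quadratic growth inequality. We use Hopf's maximal ergodic inequality \citep[Chapter 1]{krengel1985}: if a Markov operator $\mathsf T$ preserves a probability measure and $W\ge0$ is integrable, then
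\[
\Pr\Big(\sup_{k\ge1}\frac1k\sum_{l=0}^{k-1}\mathsf T^lW>t\Big)\le\frac{\Exp W}{t}.
\]

\begin{lemma}\label{lem3}
Let $\Lambda\ge\eta$. With probability at least $1-2\eta/\Lambda$, all $\B,\B'\in\mathbb F$ satisfy
\begin{equation}\label{eq:growth}
\ns{\B-\B'}^2\le C\Lambda\{2V-Q(\B)-Q(\B')+\Lambda\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathsf T$ replace each observation, independently with probability $1/n$, by a fresh one. It preserves the law of the sample. For $1\le k\le n$, the operator $\mathsf T^k$ replaces each observation independently with probability $h=1-(1-1/n)^k$, and $k/2\le nh\le k$. Let $Q'$ and $V'$ refer to the new sample, and let $\Exp'$ denote expectation given the original one. With $U=\sup_{\mathbb F}|Q/n-F|$,
\begin{equation}\label{eq:drift}
\Exp'Q'(\B)=Q(\B)-h\{Q(\B)-nF(\B)\}\ge Q(\B)-kU .
\end{equation}
Taking $k=1$ shows that $W=\mathsf TV-V+U$ is nonnegative. By invariance, $\Exp W=\Exp U\le\eta$. Moreover,
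\[
\mathsf T^kV-V=\sum_{l<k}\mathsf T^l(\mathsf TV-V)\le\sum_{l<k}\mathsf T^lW .
\]
By the inequalities of Hopf and Markov, with probability at least $1-2\eta/\Lambda$ we have $U\le\Lambda$ and $\mathsf T^kV\le V+k\Lambda$ for all $k$.

Fix such a sample and any $\B,\B'\in\mathbb F$. Put $\sigma=\ns{\B-\B'}$ and $\Gamma=2V-Q(\B)-Q(\B')$. Since
\[
|Q'(\B)-Q'(\B')|\le2V'-Q'(\B)-Q'(\B'),
\]
inequality \eqref{eq:drift} gives $\Exp'|Q'(\B)-Q'(\B')|\le\Gamma+4k\Lambda$.

We now bound the same expectation from below. Let $Y=\sum\epsilon_i'\langle\B-\B',\X_i'\rangle$, summed over the replaced observations. Given the replaced indices and the new covariates, $Q'(\B)-Q'(\B')=a+Y$ with $a$ constant and $Y$ centered. Conditionally, $|a|\le\Exp|a+Y|$, so $\Exp|Y|\le2\Exp|a+Y|$. Conditions~\ref{con1} and \ref{con2} give $\Exp'Y^2\ge ck\sigma^2$ and $\Exp'Y^4\le Ck^2\sigma^4$. By H\"older's inequality, $\Exp'|Y|\ge(\Exp'Y^2)^{3/2}(\Exp'Y^4)^{-1/2}$. Hence, for a constant $c_*\in(0,1]$,
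\begin{equation}\label{eq:allk}
c_*\sqrt k\,\sigma\le\Gamma+4k\Lambda,\qquad k=1,\dots,n .
\end{equation}

Let $k_0=\{c_*\sigma/(8\Lambda)\}^2$. Then $k_0\le n$, because $\sigma\le2\rho$ and $\Lambda\ge\rho/\sqrt n$. If $k_0<1$, then $\sigma\le C\Lambda$. Otherwise take $k=\lfloor k_0\rfloor\ge k_0/2$. Then $4k\Lambda\le c_*\sqrt k\,\sigma/2$, and \eqref{eq:allk} gives $\Gamma\ge c\sigma^2/\Lambda$. Both cases imply \eqref{eq:growth}.
\end{proof}

Part (i) of the next lemma is the usual link between generalization and average stability for empirical risk minimization; see \citet{mukherjee2006}. Parts (ii) and (iii) control absolute values.

\begin{lemma}\label{lem4}
Let $I\subset H\subseteq[n]$ with $|I|\ge n/2$. Put $G=H\setminus I$, $m=|G|\ge1$ and $\bu=\bt_G(\B_H-\B_I)$. Then
\begin{itemize}
\item[(i)] $\Exp\{V_H-Q_H(\B_I)\}\le6m\eta$;
\item[(ii)] $\Exp|\be_G\tp\bu|\le Cm\eta$;
\item[(iii)] $\Exp|u|\le C\eta$ if $m=1$, in which case $\bu$ is a scalar $u$.
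\end{itemize}
\end{lemma}

\begin{proof}
(i) Near-optimality of the two fits gives
\begin{equation}\label{eq:gap}
0\le V_H-Q_H(\B_I)\le Q_G(\B_H)-Q_G(\B_I)+2\tau .
\end{equation}
Let $M=\sup_{\mathbb F}F$. By exchangeability and \eqref{eq:eta},
\[
\Exp Q_G(\B_H)=\frac m{|H|}\Exp Q_H(\B_H)\le m(M+\eta).
\]
By independence and \eqref{eq:eta}, $\Exp Q_G(\B_I)=m\Exp F(\B_I)\ge m(M-2\eta-\tau)$. Now use $\tau\le\eta$.

(ii) The function $\check Q(\B)=Q_H(\B)-\be_G\tp\bt_G(\B-\B_0)$ does not involve $\be_G$. Let $\check\B$ maximize it over $\mathbb F$ to within $\tau$, chosen as a function of $\check Q$. Write $\bu=\bv_1+\bv_2$, where $\bv_1=\bt_G(\check\B-\B_I)$ and $\bv_2=\bt_G(\B_H-\check\B)$. First,
\[
\be_G\tp\bv_1=\{Q_H(\check\B)-Q_H(\B_I)\}-\{\check Q(\check\B)-\check Q(\B_I)\}\le V_H-Q_H(\B_I)+\tau .
\]
The left side has mean zero, so its mean absolute value is twice the mean of its positive part. By (i), this is at most $14m\eta$. Second,
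\[
\be_G\tp\bv_2=\{Q_H(\B_H)-Q_H(\check\B)\}+\{\check Q(\check\B)-\check Q(\B_H)\}\ge-2\tau .
\]
Since $\be_G\tp\bt_G(\check\B-\B_0)$ has mean zero, exchangeability and \eqref{eq:eta} give
\[
\Exp\,\be_G\tp\bv_2=\frac m{|H|}\Exp\,\be_H\tp\bt_H(\B_H-\B_0)\le m\eta .
\]
Thus $\Exp|\be_G\tp\bv_2|\le m\eta+4\tau$, and (ii) follows.

(iii) Let $G=\{i\}$. Draw a conditionally independent response at $\X_i$, with error $\epsilon_i^*$. Let $Q_H^*$ and $V_H^*$ use it in place of $y_i$. Then $Q_H^*(\B_H)-Q_H^*(\B_I)\ge-\tau+(\epsilon_i^*-\epsilon_i)u$, and so
\[
\epsilon_i^*u\le V_H^*-Q_H^*(\B_I)+\tau+|\epsilon_iu| .
\]
The left side has mean zero. The right side is nonnegative and has mean at most $C\eta$, by (i) and (ii). Hence $\Exp|\epsilon_i^*u|\le C\eta$. Finally, $\Exp(|\epsilon_i^*|\mid\X_i)\ge(\phi c_2)^{3/2}c_4^{-1/2}$ by H\"older's inequality.
\end{proof}

\subsection{Proofs of Theorems \ref{thm1} and \ref{thm2} and the corollaries}\label{app:main}

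We work with the versions $\B_{s,I}$ of the fits defined above, which changes nothing on the event of Lemma~\ref{lem2}. Put $\Lambda_s=2S\eta_s/\alpha$. Let $\mathcal E$ be the event that \eqref{eq:rip} holds and that \eqref{eq:growth} holds for every $s$ with $\Lambda=\Lambda_s$. Then $\Pr(\mathcal E)\ge1-2\alpha$, and $\mathcal E$ is invariant under permutations of the observations.

\begin{proof}[Proof of Theorem~\ref{thm1}]
For $i\in G_j$, let $H_i=([n]\setminus G_j)\cup\{i\}$ be the training sample with observation $i$ restored. Put $\bar\theta_{si}=\langle\B_{s,H_i},\X_i\rangle$, and split
\[
\bu_s=\bu_s'+\bu_s'',\qquad\bu_s'=\widehat\bt_s-\bar\bt_s,\qquad\bu_s''=\bar\bt_s-\widetilde\bt_s .
\]

\emph{Step 1: bounds for each candidate.} If $n_0=1$, then $\bu_s'=0$. Otherwise, $\mathcal E$ and $\A=\B_{s,[n]}-\B_{s,H_i}$ are invariant under permutations of $H_i$. By \eqref{eq:rip}, \eqref{eq:growth} and Lemma~\ref{lem4}(i),
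\[
\Exp\{1_{\mathcal E}(u_{si}')^2\}=\frac{\Exp\{1_{\mathcal E}\|\bt_{H_i}(\A)\|^2\}}{|H_i|}
\le8\,\Exp(1_{\mathcal E}\ns{\A}^2)\le C\Lambda_s(n_0\eta_s+\Lambda_s)\le CS^2n_0\eta_s^2 .
\]
Applying Lemma~\ref{lem4}(ii) to each fold, and parts (ii) and (iii) to each pair $H_i\setminus\{i\}\subset H_i$, we also get
\[
\Exp|\be\tp\bu_s|\le Cn\eta_s,\qquad\Exp\sum_i(1+|\epsilon_i|)|u_{si}''|\le Cn\eta_s .
\]
Use Markov's inequality at level $\alpha/S$ for each $s$, and then \eqref{eq:scales}. Outside an event of probability $5\alpha$, for all $s$,
\begin{equation}\label{eq:three}
\|\bu_s'\|^2\le C\bar d\zeta_s/J,\qquad|\be\tp\bu_s|+\sum_i(1+|\epsilon_i|)|u_{si}''|\le C\sqrt{\bar d\zeta_s}.
\end{equation}
Outside a further event of probability $\alpha$,
\begin{equation}\label{eq:sup}
\max_{s,i}|\widetilde\theta_{si}-\theta_{0i}|\le C\lambda_n^{1/2}.
\end{equation}
This is immediate if $\Theta$ is bounded. Otherwise, each of the $nS\le n^2$ terms is sub-Gaussian with scale $C\rho_s\le C$, given its training sample.

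By \eqref{eq:gap} for the pair $H_i\setminus\{i\}\subset H_i$ and by Taylor's theorem,
\[
-2\tau\le\epsilon_iu_{si}''-\{k_i(\bar\theta_{si})-k_i(\widetilde\theta_{si})\}
\le\big(|\epsilon_i|+c_3|\widetilde\theta_{si}-\theta_{0i}|\big)|u_{si}''|-\frac{c_2}2(u_{si}'')^2 .
\]
Sum over $i$ and use \eqref{eq:three}, \eqref{eq:sup} and $n\tau=\phi$. This yields
\begin{equation}\label{eq:second}
\|\bu_s''\|^2\le C\sqrt{\lambda_n\bar d\zeta_s}.
\end{equation}

\emph{Step 2: bounds for all weights.} Let $x(\w)=\sum_sw_s\zeta_s^{1/2}$. By \eqref{eq:taylor}, \eqref{eq:rip} and \eqref{eq:three}--\eqref{eq:second}, for all $\w\in\calW$,
\begin{align*}
|K\{\bar\bt(\w)\}-\KL(\w)|&\le C\big\{(\bar d/J)^{1/2}x(\w)\KL(\w)^{1/2}+(\bar d/J)x(\w)^2\big\},\\
|K\{\bar\bt(\w)\}-K\{\widetilde\bt(\w)\}|&\le C\sum_sw_s\Big(\lambda_n^{1/2}\sum_i|u_{si}''|+\|\bu_s''\|^2\Big)\le C(\lambda_n\bar d)^{1/2}x(\w),\\
|\be\tp\{\widehat\bt(\w)-\bt_0\}|+|\be\tp\bu(\w)|&\le C\bar d^{1/2}\{\KL(\w)^{1/2}+x(\w)\}.
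\end{align*}
The last line uses that an average of the candidates has rank at most $Sr_S$.

By \eqref{eq:taylor} and \eqref{eq:rip}, $\zeta_s\le C\,\KL_s+\bar d$. If $\delta_n\le1$, then $\bar d\le L_n\le\KL_s$, and so $x(\w)^2\le C\kappa_n\KL(\w)$. Insert this in the three bounds and use \eqref{eq:cv} and $\KL(\w)\ge L_n$. We obtain
\[
|\CV_J(\w)-R_0-\KL(\w)|\le C\delta_n^{1/2}\KL(\w)\qquad\text{for all }\w\in\calW .
\]
Since $\widehat\w$ minimizes $\CV_J$, it follows that $(1-C\delta_n^{1/2})\KL(\widehat\w)\le(1+C\delta_n^{1/2})L_n$. This holds with probability at least $1-7\alpha-o(1)$, and $\alpha$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Apply Lemma~\ref{lem4}(i) and Markov's inequality. With probability at least $1-\alpha$, for every $s$, the average over $j$ of $\sup_{\mathbb F_s}Q-Q(\B_{s,[n]\setminus G_j})$ is at most $CSn_0\eta_s$. On $\mathcal E$, inequality \eqref{eq:growth} then bounds the average squared distance in the theorem by $CS^2n_0\eta_s^2$. Now use \eqref{eq:scales}.
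\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Since $\Theta$ is bounded, $\max_s\KL_s\le Cn$. Thus $\kappa_n\le Cn/L_n$ and $\delta_n\le C\{n/(JL_n)+n/L_n^2\}$. This is $o_p(1)$ in both cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Condition~\ref{con2} holds with $b(t)=t^2/2$ and $\Theta=\bbR$. Work on the event of Lemma~\ref{lem2}. There $\|\bt_0\|+\|\widehat\bt_s\|\le C\sqrt n$ and $\|\bt_0-\widehat\bt_s\|^2\ge cn$ for all $s$. Every multiple of $\hB_{(s)}$ lies in $\mathbb M_s$, so near-optimality gives $|(\mathbf y-\widehat\bt_s)\tp\widehat\bt_s|\le\sqrt{2\tau}\,\|\widehat\bt_s\|$. By \eqref{eq:rip},
\[
(\bt_0-\widehat\bt_s)\tp\bt_0=\|\bt_0-\widehat\bt_s\|^2+(\mathbf y-\widehat\bt_s)\tp\widehat\bt_s-\be\tp\widehat\bt_s\ge cn-C\sqrt{n\bar d}.
\]
Average over $s$ and apply the Cauchy--Schwarz inequality. For large $n$, this gives $\|\bt_0-\widehat\bt(\w)\|\ge c\sqrt n$ for all $\w$. Hence $L_n\ge cn$, $\kappa_n\le C$ and $\delta_n\le Ca_n$, and Theorem~\ref{thm1} applies.
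\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

We make the best approximations of each rank correspond to the words of a code. The noise selects one word for each rank, and the best weight depends on whether the two words agree. We begin with an algebraic lemma. It is an elementary relative of results of \citet{buczynski2013} on secant varieties.

\begin{lemma}\label{lem5}
Let $\mathcal Q$ be a family of quadratic forms on $\bbR^p$ that contains $z_i^2-z_1^2$ for every $i$. Let $Z$ be the set of their common zeros with $z_1=1$, and let $\mathbb L$ be the span of $\{\bz\circ\bz\circ\bz:\bz\in Z\}$. If $r\le2$ and $\B\in\mathbb L$ is a limit of tensors of rank at most $r$, then $\B$ is a linear combination of at most $r$ of these generators.
\end{lemma}

\begin{proof}
The tensor $\B$ is symmetric. Its fibers span a space $E$ of dimension at most $r$, because matrix rank cannot increase in a limit. Its slices are symmetric matrices with columns in $E$, and they span a space of dimension $\dim E$. Each slice is a combination of the matrices $\bz\bz\tp$, $\bz\in Z$, and so is orthogonal to the matrix of every form in $\mathcal Q$.

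If $E$ is spanned by one nonzero vector, that vector is a zero of all the forms. It is then a multiple of a point of $Z$, and we are done.

Let $\dim E=2$. The slices span two of the three available dimensions, so the restrictions of the forms to $E$ span at most one dimension. The coordinate $z_1$ is not zero on $E$, since otherwise all the $z_i^2$ would be proportional there. Choose $l$ such that $z_1$ and $z_l$ are linearly independent on $E$. Let $\bz,\bz'\in E$ have $z_1=z_1'=z_l=1$ and $z_l'=-1$. The form $z_l^2-z_1^2$ takes the value $-4ab$ at $a\bz+b\bz'$, and every other form is a multiple of it on $E$. Hence $\bz,\bz'\in Z$. Orthogonality of the slices to this form says that all mixed coefficients of $\B$ in the basis $\bz,\bz'$ vanish.
\end{proof}

\emph{Step 1: the code.} There are absolute constants $\gamma>0$ and $C$ such that, for each $k$, some binary linear code has $2^k$ words, length $N\le Ck$, minimum distance at least $\gamma N$, and an encoding circuit with at most $Ck$ two-input gates \citep{spielman1996}. Delete any constant coordinates. Write the words as unit vectors with entries $\pm N^{-1/2}$, and call this set $\mathcal C_2$. Its mean is zero, and $\bx\tp\bx'\le1-2\gamma$ for distinct words.

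Let $\bx_2(\g)$ maximize $\g\tp\bx$ over $\mathcal C_2$. Let $\g,\g'$ be standard Gaussian vectors with coordinatewise correlation $\varrho=(1-1/J)^{1/2}$. By sign symmetry, $\bx_2(\g)$ is uniform on $\mathcal C_2$. Gaussian hypercontractivity \citep{nelson1973} states that $\Pr(\g\in E,\g'\in E)\le\Pr(\g\in E)^{2/(1+\varrho)}$ for every Borel set $E$. It is a standard route to the noise sensitivity of maximizers \citep{chatterjee2014}. Summing over the words gives
\[
\Pr\{\bx_2(\g)=\bx_2(\g')\}\le2^{-k(1-\varrho)/(1+\varrho)}\le2^{-k/(4J)}=:1-\pi_0 .
\]
The parity of a uniformly chosen subset of the message bits separates two given words with probability $1/2$. So some fixed parity separates $\bx_2(\g)$ from $\bx_2(\g')$ with probability at least $\pi_0/2$. Let $\mathcal C_1$ be the subcode on which it is even. Since $\g$ and $\g'$ are exchangeable,
\begin{equation}\label{eq:chaos}
\Pr\{\bx_2(\g)\in\mathcal C_1,\ \bx_2(\g')\notin\mathcal C_1\}\ge\pi_0/4 .
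\end{equation}
Let $\bx_1(\g)$ be the maximizer over $\mathcal C_1$. Almost surely, $\bx_1(\g)=\bx_2(\g)$ if and only if $\bx_2(\g)\in\mathcal C_1$.

\emph{Step 2: a dictionary.} In $\bbR^3\oplus\bbR^N$, with $\e_0,\e_1,\e_2$ the standard basis of $\bbR^3$, consider atoms of three types:
\[
\e_0+2\e_1+\bx\ \ (\bx\in\mathcal C_1),\qquad\e_0-\e_1+4\e_2+\bx\ \ (\bx\in\mathcal C_2),\qquad\e_2 .
\]
No two atoms are parallel. Let $\mathbb D_r$ be the set of linear combinations of at most $r$ atoms.

The squared distance from $\e_0$ to the span of one atom is $5/6$, $18/19$ or $1$, according to type. For a pair of types two and three it is $2/3$. For pairs of types $(1,1)$, $(1,2)$, $(1,3)$ and $(2,2)$, dropping the last $N$ coordinates gives the lower bounds $4/5$, $64/89$, $4/5$ and $17/18$. All of these exceed $2/3$. The points of $\mathbb D_1$ and $\mathbb D_2$ nearest to $\e_0$ are therefore
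\[
\bv_1=(\e_0+2\e_1+\bx_1)/6\ \ (\bx_1\in\mathcal C_1),\qquad\bv_2=(\e_0-\e_1+\bx_2)/3\ \ (\bx_2\in\mathcal C_2).
\]
For any such pair, put $t=\|\bv_1-\bv_2\|^2=\frac12+\frac19(1-\bx_1\tp\bx_2)\in[\frac12,\frac{13}{18}]$. Then
\begin{equation}\label{eq:limit}
\|w\bv_1+(1-w)\bv_2-\e_0\|^2=R_t(w):=\tfrac23+\tfrac w6-tw(1-w).
\end{equation}
On $[0,1]$ we have $35/72\le R_t\le5/6$, and the minimizer is $1/2-1/(12t)$.

\emph{Step 3: the tensor model.} Build a circuit with $\pm1$ wires whose inputs are $k$ message bits and three type bits. It computes the codeword and checks three things: exactly one type bit is set, the word lies in $\mathcal C_1$ for type one, and the message is the zero message for type three. Accepted inputs correspond one-to-one to atoms. The circuit needs $O(k)$ wires. For $p\ge p_0$ we can thus take $k\ge cp$, with $c$ absolute, and pad with constant wires to get exactly $p$ wires $z_1,\dots,z_p$, where $z_1=1$.

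Every two-input gate is an equation of the form
\[
z_1z_l=a_0z_1^2+a_1z_1z_i+a_2z_1z_j+a_3z_iz_j .
\]
Acceptance and padding are equations $z_1z_l=z_1^2$. So the accepted wire vectors form a set $Z$ as in Lemma~\ref{lem5}. The atom belonging to $\bz$ is a polynomial of degree at most two in $\bz$. It therefore equals $\Psi(\bz\circ\bz\circ\bz)$ for a linear map $\Psi$.

Let $\B_\perp$ be the component of $\B$ orthogonal to $\mathbb L$. Lemma~\ref{lem5} and the absence of parallel atoms show that $\|\Psi\B\|+\|\B_\perp\|$ vanishes only at the origin on the closure of the cone $\{\rank(\B)\le2\}$. It thus dominates a multiple of $\|\B\|$ there. By compactness and Lemma~\ref{lem5}, we can choose $M_n$ so large that, for $r=1,2$,
\begin{equation}\label{eq:near}
\rank(\B)\le r,\ \ \|(\Psi\B,M_n\B_\perp)\|\le3\quad\Longrightarrow\quad\operatorname{dist}(\Psi\B,\mathbb D_r)\le1/n .
\end{equation}

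Define the covariates by $\langle\B,\X_i\rangle=\mathbf h_i\tp(\Psi\B,M_n\B_\perp)$, where the $\mathbf h_i$ are independent standard Gaussian vectors. Take independent standard normal errors. The span of the atoms contains $\e_2$ and, by averaging over $\mathcal C_2$, also $\e_0-\e_1$. It then contains every word, hence $\e_0+2\e_1$, and hence $\e_0$. We may therefore choose $\B_0\in\mathbb L$ with $\Psi\B_0=n^{-1/8}\e_0$. This model satisfies part (i).

\emph{Step 4: the limit of the fits.} Keep $p$ and $J$ fixed. Parametrize a fit by $\bv=n^{1/8}(\Psi\B,M_n\B_\perp)$, and pad the vectors of Step 2 with zeros. Every point of $\mathbb D_r$ is feasible at rank $r$. Let $I$ be the full sample or a training sample, and put $\g_I=|I|^{-1/2}\sum_{i\in I}\epsilon_i\mathbf h_i$. Up to an additive constant and a positive factor, the residual sum of squares is
\[
\{1+O_p(n^{-1/2})\}\|\bv-\e_0\|^2-2\nu\,\g_I\tp(\bv-\e_0),\qquad\nu=n^{1/8}|I|^{-1/2},
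\]
uniformly in $\bv$. Here $\nu\to0$ and $n^{-1/2}=o(\nu)$, and the rescaled optimization tolerance is $o(\nu)$.

Comparison with $\bv=0$ shows that the fit $\widehat\bv$ has norm at most $3$ with probability tending to one. By \eqref{eq:near} and comparison with the nearest points of Step 2, $\widehat\bv=\bv^*+o_p(1)$, where $\bv^*$ is one of those finitely many points. Also by \eqref{eq:near}, $\|\widehat\bv-\e_0\|^2\ge\|\bv^*-\e_0\|^2-O(1/n)$. A second comparison now shows that $\g_I\tp\bv^*$ is within $o_p(1)$ of the maximum of $\g_I\tp\bv$ over the nearest points.

By the central limit theorem, the code coordinates of the $J+1$ vectors $\g_I$ converge jointly to standard Gaussian vectors $\g,\g_1,\dots,\g_J$. Each pair $(\g,\g_j)$ has the law of $(\g,\g')$ in Step 1. Gaussian ties have probability zero. So the selected words converge jointly in distribution to $\bx_r(\g)$ and $\bx_r(\g_j)$, $r=1,2$.

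Let $w$ be the weight of the rank-one fit. Let $t$ be as in \eqref{eq:limit} for the full sample, and let $\bar t$ be its average over the training samples. By \eqref{eq:cv} and the law of large numbers, uniformly in $w$,
\[
n^{-3/4}\KL(w)=R_t(w)+o_p(1),\qquad n^{-3/4}\{\CV_J(w)-R_0\}=R_{\bar t}(w)+o_p(1).
\]
The first relation and the bounds on $R_t$ prove part (ii). The second gives $\widehat w=1/2-1/(12\bar t)+o_p(1)$.

\emph{Step 5: the excess loss.} Let
\[
Y=1\{\bx_2(\g)\in\mathcal C_1\}\cdot\frac1J\sum_{j=1}^J1\{\bx_2(\g_j)\notin\mathcal C_1\}.
\]
Then $0\le Y\le1$, and $\Exp Y\ge\pi_0/4$ by \eqref{eq:chaos}. Hence $\Pr(Y\ge\pi_0/8)\ge\pi_0/8$. So, with limiting probability at least $\pi_0/8$, we have $t=1/2$ and $\bar t\ge1/2+\gamma\pi_0/36$. Since $R_{1/2}(w)=11/18+(w-1/3)^2/2$, on this event
\[
\frac{\KL(\widehat\w)}{L_n}=1+\frac9{11}\Big(\frac{2\bar t-1}{12\bar t}\Big)^2+o_p(1)\ge1+\frac9{11}\Big(\frac{\gamma\pi_0}{216}\Big)^2+o_p(1).
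\]
Finally, $k\ge cp$ and $J\le Ap$ give $\pi_0\ge1-2^{-c/(4A)}$. This proves part (iii).\qed

\subsection{Proof of Theorem \ref{thm4}}

From \eqref{eq:taylor} and \eqref{eq:cv},
\begin{multline}\label{eq:basic}
|\CV_J(\w)-R_0-\KL(\w)|\\
\le C\Big[\KL(\w)^{1/2}\max_s\|\bu_s\|+\max_s\big(\|\bu_s\|^2+|\be\tp\bu_s|\big)+|\be\tp\{\widehat\bt(\w)-\bt_0\}|\Big].
\end{multline}

(i) Apply \eqref{eq:e1} and \eqref{eq:e2} on each of the boundedly many folds. This gives $\|\bu_s\|^2+|\be\tp\bu_s|=O_p(d)$. By \eqref{eq:rip}, the last term of \eqref{eq:basic} is $O_p(d^{1/2})\KL(\w)^{1/2}$. The right side is therefore $O_p\{(d/L_n)^{1/2}\}\KL(\w)$, uniformly in $\w$. We conclude as in Theorem~\ref{thm1}.

(ii) Bounded covariates and root-$n$ convergence give $\|\bu_s\|=O_p(1)$. The vectors $\bu_s$ and $\widehat\bt(\w)-\bt_0$ lie in one nonrandom subspace of dimension at most $J\prod_lp_l$. The errors are independent with bounded variances, so the projection of $\be$ on this subspace is $O_p(1)$. The right side of \eqref{eq:basic} is thus $O_p(1)\{\KL(\w)^{1/2}+1\}$, uniformly in $\w$.

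Let $\KL^*(\w)$ be the loss of $\sum_sw_s\B^*_{(s)}$. By \eqref{eq:taylor},
\[
|\KL(\w)-\KL^*(\w)|=O_p(1)\{\KL^*(\w)^{1/2}+1\}
\]
uniformly in $\w$. Hence $L_n/\xi_n\to1$ in probability, and we conclude as in part (i).\qed

\end{document}
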